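# Persegrams with Stages: a complete criterion for context-specific independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study compositional models of finite-valued variables in which, inside each generating distribution, some conditional distributions are required to coincide. Such a structure guarantees an independence in a given context if and only if its persegram contains no *live* active trail. This is also equivalent to derivability by the semigraphoid rules with reasoning by cases. For tabulated structures the decision problem is coNP-complete. Zero probabilities are allowed, but completeness requires that the structure does not prescribe them.

**Keywords:** Conditional independence, Context-specific independence, Compositional model, Completeness.

## 1 Introduction

Jiroušek [8, Theorem 2] proved that two groups of variables of a compositional model are independent given $X_L$ whenever no *$L$-active trail* of the persegram connects them; see also [9, 10]. This is the counterpart of d-separation, which is complete [7], is exact for almost all parameters [12], and yields precisely the semigraphoid consequences of the local Markov statements [19]. A stronger criterion must therefore use more than the lists of arguments of the generating distributions. The usual additional information is that some rows of a conditional probability table are equal, as in tree-structured tables [2], staged trees [16] and labelled acyclic digraphs [14].

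For such structures the standard criterion is the *CSI-separation* of Boutilier et al. [2], which is sound but incomplete. Corander et al. [3] proved that the implication problem for labelled digraphs is coNP-hard and gave sound inference rules. Separation results for subclasses of staged trees appear in [17, 4]. We know of no complete trail criterion for the general case, and of no completeness proof for such rules.

This paper supplies both, for finite-valued variables and arbitrary equalities of rows within each table. We show that an active trail counts only if each of its monotone parts is switched on by a single configuration, where different parts may use different configurations. The criterion contains the theorem of [8], is exact for almost all parameters, and places the problem in coNP. If zeros may be prescribed as well, it remains sound, but then no complete criterion has short certificates of dependence unless the polynomial hierarchy collapses.

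## 2 Probabilistic compositional models

Let $N$ be finite, and let each variable $X_v$, $v\in N$, take values in a finite set $\mathbf X_v$ with at least two elements. Elements of $\mathbf X_K=\times_{v\in K}\mathbf X_v$ are *configurations* with domain $K$. The superscript $\downarrow K$ denotes projections and marginals, and $x$ *extends* $y$ if $y$ is a projection of $x$. For a distribution $\kappa$ we write $\kappa(y)$ for the marginal probability of $y$.

**Definition 1** The *composition* of distributions $\pi$ on $\mathbf X_K$ and $\rho$ on $\mathbf X_M$ is
$$(\pi\triangleright\rho)(x)=\frac{\pi(x^{\downarrow K})\,\rho(x^{\downarrow M})}{\rho(x^{\downarrow K\cap M})},$$
with $0/0=0$. It is defined when $\rho^{\downarrow K\cap M}$ vanishes only where $\pi^{\downarrow K\cap M}$ does.

Fix sets $K_1,\dots,K_n$ with union $N$. A *generating sequence* consists of distributions $\pi_i$ on $\mathbf X_{K_i}$ for which $\pi_1\triangleright\dots\triangleright\pi_n$, evaluated from the left, is defined. Put $V_0=\emptyset$ and
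$$V_i=K_1\cup\dots\cup K_i,\qquad B_i=K_i\setminus V_{i-1},\qquad R_i=K_i\cap V_{i-1}.$$
Let $c(v)$ be the index $i$ with $v\in B_i$.

**Definition 2** A *staging* gives, for each $i$, a partition of $\mathbf X_{R_i}$ into classes called *stages*. Stages belonging to different indices are regarded as distinct. The stage containing $x^{\downarrow R_i}$ is denoted $s_i(x)$. A generating sequence *respects* the staging if $\pi_i(\cdot\mid r)=\pi_i(\cdot\mid r')$ whenever $r,r'\in\mathbf X_{R_i}$ lie in one stage and have positive $\pi_i$-probability.

The composition of such a sequence has the form
$$\kappa_\theta(x)=\prod_{i=1}^n\theta_{s_i(x)}(x^{\downarrow B_i}),\tag{1}$$
where $\theta_s$ is the conditional distribution common to stage $s$ (arbitrary if the stage has probability zero). Conversely, every family $\theta=(\theta_s)$ of distributions arises in this way: take $\pi_i(r,b)=\theta_{s_i(r)}(b)/|\mathbf X_{R_i}|$. These families form a product of simplices $\Theta$, which we equip with Lebesgue measure.

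A *statement* $\langle U,W\mid y\rangle$ consists of sets $U,W\subseteq N$ and a configuration $y$, its *context*, such that $U$, $W$ and the domain of $y$ are pairwise disjoint. It *holds* for $\kappa$ if
$$\kappa(u,w,y)\,\kappa(y)=\kappa(u,y)\,\kappa(w,y)\quad\text{for all }u\in\mathbf X_U,\ w\in\mathbf X_W.$$
Thus $X_I\perp\!\!\!\perp X_J\mid X_L\,[\kappa]$ means that $\langle I,J\mid z\rangle$ holds for all $z\in\mathbf X_L$.

**Definition 3** The *local statements* of a staging are the statements $\langle B_i,V_{i-1}\setminus Y\mid y\rangle$ such that $Y\subseteq V_{i-1}$, $y\in\mathbf X_Y$, and $s_i$ is constant on the extensions of $y$. A statement is *derivable* if it follows from the local ones by these rules:

- (R1) $\langle U,\emptyset\mid y\rangle$;
- (R2) $\langle U,W\mid y\rangle$ implies $\langle W,U\mid y\rangle$;
- (R3) for disjoint $W,W'$, the statement $\langle U,W\cup W'\mid y\rangle$ is equivalent to the conjunction of $\langle U,W\mid y\rangle$ and all $\langle U,W'\mid y,w\rangle$, $w\in\mathbf X_W$.

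Local statements hold for every $\kappa_\theta$ by (1). The rules are valid for every distribution $\kappa$: they are trivial if $\kappa(y)=0$, and otherwise they are semigraphoid properties of $\kappa(\cdot\mid y)$.

## 3 Persegrams

The next definition is taken from [8].

**Definition 4** The *persegram* has a row for each variable, a column for each $i$, and a marker $X_v\pi_i$ for each $v\in K_i$. The marker is a *box* if $v\in B_i$ and a *bullet* if $v\in R_i$. An *$L$-active trail* is a sequence of markers such that:

1. consecutive markers are distinct and share a row (a horizontal connection) or a column (a vertical connection);
2. every vertical connection contains a box;
3. no horizontal connection lies in a row of $L$;
4. the two kinds of connections alternate, except that two vertical ones may meet at the box of a variable in $L$.

The trail *connects* $a,a'\notin L$ if it begins and ends at their boxes.

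Markers may repeat. By conditions 3 and 4, such a trail visits rows of $L$ only at their boxes.

**Example 1** Figure 1 shows a persegram for five binary variables.

| | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ | $\pi_5$ |
|---|:-:|:-:|:-:|:-:|:-:|
| $X_1$ | ■ | | | ● | |
| $X_2$ | | ■ | | ● | |
| $X_3$ | | | ■ | ● | ● |
| $X_4$ | | | | ■ | ● |
| $X_5$ | | | | | ■ |

Figure 1: Persegram for Examples 1–3

Give column 4 the stages $\{x_3=0,x_1=j\}$ and $\{x_3=1,x_2=j\}$, for $j=0,1$. Give column 5 the stages $\{x_3=0\}$ and $\{x_3=1,x_4=j\}$, for $j=0,1$. So $X_3$ decides whether $X_4$ responds to $X_1$ or to $X_2$, and also whether $X_5$ responds to $X_4$.

**Definition 5** Fix a staging, a set $L\subseteq N$ and $z\in\mathbf X_L$. A bullet $X_u\pi_i$ is *open at* $x\in\mathbf X_N$ if $s_i(x)$ can be changed by changing the coordinate $x_u$ alone. A *staircase from $v_0$ to $v_k$*, $k\ge1$, is a sequence
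$$X_{v_0}\pi_{i_1},\ X_{v_1}\pi_{i_1},\ X_{v_1}\pi_{i_2},\ X_{v_2}\pi_{i_2},\ \dots,\ X_{v_k}\pi_{i_k}$$
with $v_{j-1}\in R_{i_j}\setminus L$ and $v_j\in B_{i_j}$ for $j=1,\dots,k$. It is *open at* $x$ if all its bullets are open at $x$, and *$z$-live* if it is open at some extension of $z$. An $L$-active trail is *$z$-live* if every staircase occurring in it as a contiguous part, read forwards or backwards, is $z$-live.

The columns of a staircase increase. Open staircases resemble the statically sensitized paths of circuit timing analysis [11].

**Example 2** In Example 1, the bullet $X_1\pi_4$ is open exactly when $x_3=0$. The bullets $X_2\pi_4$ and $X_4\pi_5$ are open exactly when $x_3=1$. The trail
$$X_1\pi_1,\ X_1\pi_4,\ X_4\pi_4,\ X_4\pi_5,\ X_5\pi_5,\ X_4\pi_5,\ X_4\pi_4,\ X_2\pi_4,\ X_2\pi_2\tag{2}$$
is $\{5\}$-active. It is live for no $z$, because its staircase from 1 to 5 needs both $x_3=0$ and $x_3=1$. The $\{4\}$-active trail
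$$X_1\pi_1,\ X_1\pi_4,\ X_4\pi_4,\ X_2\pi_4,\ X_2\pi_2\tag{3}$$
is live for every $z$. Its two bullets are never open together, but they belong to different staircases.

We can now state the main result.

**Theorem 1** *Consider a persegram with a staging, pairwise disjoint sets $I,J,L\subseteq N$ with $I\ne\emptyset\ne J$, and $z\in\mathbf X_L$. The following are equivalent.*

*(a) No $z$-live $L$-active trail connects an element of $I$ with an element of $J$.*

*(b) The statement $\langle I,J\mid z\rangle$ is derivable.*

*(c) It holds for $\pi_1\triangleright\dots\triangleright\pi_n$ whenever the generating sequence respects the staging.*

*(d) It holds for $\kappa_\theta$ for all $\theta$ in some subset of $\Theta$ of positive measure.*

The proof is given in the appendix. Since there are only finitely many statements, we obtain the following.

**Corollary** *The relation $X_I\perp\!\!\!\perp X_J\mid X_L$ holds for all generating sequences respecting the staging if and only if (a) holds for every $z\in\mathbf X_L$. For almost every $\theta\in\Theta$, the statements holding for $\kappa_\theta$ are exactly those satisfying (a), simultaneously for all $I,J,L,z$.*

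**Remark** Every generating sequence respects the staging by singletons. For this staging all bullets are open everywhere, so all active trails are live. This special case is Theorem 2 of [8] together with its converse. A coarser staging can only remove trails from consideration.

**Example 3** In Example 1, every $\{5\}$-active trail from $X_1$ to $X_2$ begins with the first five markers of (2). None is live, so $X_1\perp\!\!\!\perp X_2\mid X_5$. The criterion of [8] misses this relation. So does CSI-separation, which discards only the bullets that are open at no extension of the context.

It would be unsound to count only the trails that are open as a whole at one configuration. Every trail from $X_1$ to $X_2$ contains both $X_1\pi_4$ and $X_2\pi_4$, so no trail would count. Yet (3) is live, and $X_1,X_2$ are almost always dependent given $X_4$. Indeed, for fixed $x_4$ the matrix $\kappa(x_4\mid x_1,x_2)$ has the form $f(x_1)+g(x_2)$, with determinant $-(f(0)-f(1))(g(0)-g(1))$.

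**Remark** The strictly positive distributions of a labelled digraph [14] are the strictly positive distributions (1), with one box per column and with the stages generated by the labels. By (d), Theorem 1 describes exactly the statements that they all satisfy. In the presence of zeros, the statements attached to single edges can be weaker than Definition 2. We make no claim about that weaker reading.

**Theorem 2** *Suppose that the value sets are listed and the maps $s_i$ are tabulated. Given $I,J,L$ and a configuration $y$ of a possibly empty subset of $L$, consider the problem of deciding whether $\langle I,J\mid z\rangle$ holds for all $\kappa_\theta$ and all $z\in\mathbf X_L$ extending $y$.*

*(i) This problem is coNP-complete.*

*(ii) If the input may also require specified probabilities $\theta_s(b)$ to be zero, the problem is not in coNP unless the polynomial hierarchy collapses.*

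**Proof** (i) By Theorem 1 and Lemma 1 of the appendix, a negative answer has the following certificate: a context $z$, a chain of at most $|L|+2$ variables, and at most two staircases per link, each with an extension of $z$ at which it is open. A staircase has at most $n$ bullets, so the certificate can be checked in polynomial time.

Hardness was shown in [3]; here is a short reduction. Given a 3-CNF formula with $m$ non-tautological clauses, give each of its variables, and one more binary variable $Y_0$, a column without bullets. For clause $j$ add a column whose box is a new binary variable $Y_j$ and whose bullets are $Y_{j-1}$ and the variables of the clause. Its only non-singleton stage consists of the two configurations falsifying the clause. The unique staircase from $Y_0$ to $Y_m$ is open exactly at the satisfying assignments. Hence independence of $Y_0$ and $Y_m$ is guaranteed if and only if the formula is unsatisfiable.

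(ii) Given a formula $\varphi$ in $k$ variables, take binary variables $X_a,X_{a'},P_1,\dots,P_k,Q_1,\dots,Q_k$, each in its own column without bullets. Prescribed zeros let further columns compute Boolean gates. Use them to compute a variable $X_\ell$ that equals 1 exactly on the two constant vectors, on the vectors $(1,0,p,\neg p)$ with $\varphi(p)$ true, and on the complements of the latter.

If $\varphi$ is unsatisfiable, then $X_\ell=1$ forces $X_a=X_{a'}$, and $\langle\{a\},\{a'\}\mid X_\ell=1\rangle$ fails for uniform inputs. If $\varphi$ has exactly one solution $p$, split the inputs into two groups according to their values in $(1,0,p,\neg p)$. The event $X_\ell=1$ says that each group is constant. The groups therefore remain independent, and the statement always holds.

Valiant and Vazirani [18] give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. If our problem were in coNP, we could apply this map polynomially many times and ask for a certificate of failure for every output. This would put unsatisfiability in AM, and $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the polynomial hierarchy [1]. □

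## 4 Conclusions

Live trails describe exactly the ordinary and context-specific independence relations guaranteed by a persegram together with equalities of rows inside its tables. The same relations follow from the local statements by three elementary rules. If zeros are prescribed, or parameters are shared between different columns, the criterion remains sound, but we do not claim completeness.

## Appendix: Proof of Theorem 1

Fix $I,J,L,z$. Say that $u$ *reaches* $t$ if $u=t$ or a $z$-live staircase leads from $u$ to $t$. Put
$$A(t)=\{c(u): u\text{ reaches }t\}.$$
A *chain* is a sequence of distinct elements $t_0\in I$, $t_1,\dots,t_{k-1}\in L$, $t_k\in J$ such that $A(t_{j-1})\cap A(t_j)\ne\emptyset$ for $j=1,\dots,k$.

**Lemma 1** *Condition (a) fails if and only if a chain exists.*

**Proof** Call a connection *forward* if it goes vertically from a bullet to a box, or horizontally from a box to a bullet. The reverse connections are *backward*. The others (vertical between boxes, horizontal between bullets) are *level*.

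Cut a live trail at its markers in rows of $L$. Each piece runs between the boxes of some $t$ and $t'$, and its connections alternate. A forward or level connection ends either vertically at a box or horizontally at a bullet, so the next connection of the piece is forward. The piece thus consists of backward connections, at most one level connection, and forward connections, in this order.

Let the backward part end in row $u$ and the forward part begin in row $u'$; either part may be a single marker. Then $u$ reaches $t$, $u'$ reaches $t'$, and $c(u)=c(u')$. Hence $A(t)\cap A(t')\neq\emptyset$. Cutting out loops from the sequence of endpoints gives a chain.

Conversely, let $t,t'$ be consecutive in a chain. Choose $u,u'$ reaching $t,t'$ with $c(u)=c(u')$ as large as possible. Choose a live staircase from $u$ to $t$ if $u\neq t$, and likewise for $u'$. We build a piece joining the boxes of $t$ and $t'$.

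- If $u\ne u'$, join their boxes vertically, and join each box horizontally to its staircase, if it has one.
- If $u=u'\in\{t,t'\}$, join the box of $u$ horizontally to the only staircase. In this case $u\notin L$.
- If $u=u'\notin\{t,t'\}$, join the first bullets of the two staircases horizontally. They are distinct, since otherwise their column would be a larger element of $A(t)\cap A(t')$.

Each piece alternates, has no horizontal connection in a row of $L$, and has a vertical connection at any end lying in $L$. So the concatenation of the pieces is an $L$-active trail. A staircase in it contains no level connection and cannot pass through a box of $L$. It is therefore part of a chosen staircase, and so is live. □

Let $\mathbf Z_i$ be the set of configurations of $V_i$ that agree with $z$, and put $\mathbf Z=\mathbf Z_n$. A *scenario* $\omega$ assigns an *entry* $\omega_s\in\mathbf X_{B_i}$ to each stage $s$ of each column $i$. Its *run from* $y\in\mathbf Z_i$ extends $y$ to an element of $\mathbf Z$, column by column. In each column it takes the entry of the current stage, overwrites the coordinates in $L$ by those of $z$, and appends the result. (This overwriting is the device behind [15].)

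For $i<c(t)$ and $y\in\mathbf Z_i$, let $g^t_\omega(y)$ be the stage of column $c(t)$ met by this run. For $y,y'\in\mathbf Z_i$ write $y\sim_t y'$ if $g^t_\omega(y)=g^t_\omega(y')$ for all $\omega$. When $i=c(t)-1$, this just means $s_{c(t)}(y)=s_{c(t)}(y')$.

Column $i$ *matters for $t$ at* $y\in\mathbf Z_{i-1}$ if either $i=c(t)$, or $i<c(t)$ and the extensions $(y,b)\in\mathbf Z_i$ are not all $\sim_t$-equivalent. It matters at $x\in\mathbf Z$ if it matters at $x^{\downarrow V_{i-1}}$. Below, $b$ and $b'$ range over the configurations of $B_i$ that agree with $z$.

**Lemma 2** *Let $1\le i<c(t)$ and $y,y'\in\mathbf Z_{i-1}$. Then $y\sim_t y'$ if and only if both of the following hold:*

*(i) $(y,b)\sim_t(y',b)$ for all $b$;*

*(ii) $s_i(y)=s_i(y')$, or column $i$ does not matter for $t$ at $y$.*

**Proof** On $\mathbf Z_i$ the function $g^t_\omega$ does not involve the entries of column $i$, so these can be chosen freely. If $s_i(y)=s_i(y')$, both runs append the same arbitrary $b$, and $y\sim_t y'$ is equivalent to (i). Otherwise they append arbitrary $b$ and $b'$, so $y\sim_t y'$ means that $(y,b)\sim_t(y',b')$ for all $b,b'$. This amounts to (i) together with the equivalence of all $(y,b)$. □

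**Lemma 3** *Column $i$ matters for $t$ at some $x\in\mathbf Z$ if and only if $i\in A(t)$.*

**Proof** Both sides are true for $i=c(t)$ and false for $i>c(t)$. For $i<c(t)$, call $u\in V_i\setminus L$ *critical at* $y\in\mathbf Z_i$ if changing $y_u$ alone can change the $\sim_t$-class of $y$. Changing coordinates one at a time shows:

$(*)$ column $i$ matters for $t$ at $y\in\mathbf Z_{i-1}$ if and only if some $v\in B_i\setminus L$ is critical at some $(y,b)$.

It suffices to prove that $u$ is critical at $y\in\mathbf Z_i$ if and only if some staircase from $u$ to $t$, with all columns greater than $i$, is open at an extension of $y$ in $\mathbf Z$. We use downward induction on $i$. For $i=c(t)-1$, both sides say that $X_u\pi_{c(t)}$ is a bullet open at the extensions of $y$.

Now let $y\in\mathbf Z_{i-1}$ with $i<c(t)$. By Lemma 2, $u$ is critical at $y$ if and only if one of the following holds:

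- $u$ is critical at some $(y,b)$;
- $X_u\pi_i$ is a bullet open at the extensions of $y$, and column $i$ matters for $t$ at $y$.

By the induction hypothesis, the first alternative says that a required staircase exists with first column greater than $i$. By $(*)$ and the induction hypothesis, the second says that one exists with first column $i$. □

**Lemma 4** *Let $x,x'\in\mathbf Z$ differ only within $B_k$, and suppose that column $k$ does not matter for $t$ at $x$. Then the same columns matter for $t$ at $x$ and at $x'$, and $s_i(x)=s_i(x')$ for each such column $i$.*

**Proof** Only columns $i$ with $k<i\le c(t)$ need attention. The projections of $x,x'$ to $V_k$ are $\sim_t$-equivalent by assumption. By repeated use of Lemma 2(i), so are their projections $y,y'$ to $V_{i-1}$. If $i=c(t)$, the column matters at both points and the stages agree. If $i<c(t)$, Lemma 2(i) shows that column $i$ matters at $y$ exactly when it matters at $y'$. In that case Lemma 2(ii) gives equality of the stages. □

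Let $\xi(\omega)\in\mathbf Z$ be the run of $\omega$ from the empty configuration, and put $G_t(\omega)=s_{c(t)}(\xi(\omega))$. The function $G_t$ involves only entries of columns before $c(t)$. Let $D(t)$ consist of all values of $G_t$, together with all stages $q$ such that $G_t$ depends on the entry $\omega_q$.

**Lemma 5** *If $A(t)\cap A(t')\neq\emptyset$, then $D(t)\cap D(t')\ne\emptyset$.*

**Proof** Let $i$ be the smallest element of $A(t)\cap A(t')$. By Lemma 3, column $i$ matters for $t$ at some $x$ and for $t'$ at some $x'$. Define $y\in\mathbf Z_{i-1}$ by copying $x$ on the sets $B_k$ with $k<i$, $k\in A(t)$, and copying $x'$ elsewhere.

On $V_{i-1}$, the configuration $y$ differs from $x$ only in columns outside $A(t)$. By minimality of $i$, it differs from $x'$ only in columns outside $A(t')$. Lemmas 3 and 4 show that column $i$ matters at $y$ for both $t$ and $t'$.

Give all stages of each column $k<i$ the entry $y^{\downarrow B_k}$, so that the run passes through $y$. If $i=c(t)$, then $s_i(y)$ is a value of $G_t$. If $i<c(t)$, choose the entries after column $i$, and $b,b'$, so that $g^t_\omega(y,b)\ne g^t_\omega(y,b')$. Switching the entry of $s_i(y)$ from $b$ to $b'$ then changes $G_t$. In both cases $s_i(y)\in D(t)$, and in the same way $s_i(y)\in D(t')$. □

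**Proof of Theorem 1.** The implication (b)⇒(c) was noted after Definition 3, and (c)⇒(d) holds because every $\theta\in\Theta$ comes from a generating sequence. Step A proves (a)⇒(b). Steps B–D prove (d)⇒(a).

**Step A.** Assume (a). Join $t,t'\in I\cup J\cup L$ by an edge when $A(t)\cap A(t')\neq\emptyset$. A shortest path from $I$ to $J$ would be a chain, contrary to Lemma 1. So $I\cup J\cup L$ splits into $T_1\supseteq I$ and $T_2\supseteq J$ with no edge between them.

For $e=1,2$, call column $i$, and each variable of $B_i$, *$e$-relevant at* $x\in\mathbf Z$ if the column matters at $x$ for some $t\in T_e$. We use four facts.

- Elements of $T_e$ are $e$-relevant everywhere.
- Relevance of column $i$ depends only on $x^{\downarrow V_{i-1}}$.
- No column is both 1-relevant somewhere and 2-relevant somewhere (Lemma 3).
- Changing a variable outside $L$ that is not $e$-relevant preserves the $e$-relevant columns and their stages (Lemma 4).

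In this step, extensions are taken in $\mathbf Z$. Let $U$ and $\operatorname{dom}\alpha$ be disjoint subsets of $N\setminus L$, where $\alpha$ is a configuration. Call $(U,\alpha)$ *$e$-safe* if all variables of $U\cup\operatorname{dom}\alpha$ are $e$-relevant at every extension of $\alpha$. A 1-safe pair and a 2-safe pair involve disjoint sets of variables. Put $z_m=z^{\downarrow L\cap V_m}$.

*Claim. If $(U,\alpha)$ is 1-safe, $(W,\beta)$ is 2-safe, and both involve only variables of $V_m$, then $\langle U,W\mid\alpha,\beta,z_m\rangle$ is derivable.*

With $m=n$, $U=I$, $W=J$ and empty $\alpha,\beta$, this gives (b). We prove it by induction on $m$, using (R2) freely. The case $m=0$ is (R1). If $B_m$ meets neither $L$ nor the variables of the two pairs, the induction hypothesis applies directly.

Otherwise we may assume, by symmetry, that $B_m$ meets $U\cup\operatorname{dom}\alpha\cup(L\cap T_1)$. Let $U',\alpha'$ be the restrictions of $U,\alpha$ to $V_{m-1}$. Then $(U',\alpha')$ is 1-safe, and column $m$ is 1-relevant at every extension of $\alpha'$. In particular, $(W,\beta)$ involves only variables of $V_{m-1}$. We first derive
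$$\langle B_m,W\mid\gamma,\beta,z_{m-1}\rangle\tag{4}$$
for every configuration $\gamma$ of a subset of $V_{m-1}\setminus L$ such that $\gamma$ extends $\alpha'$ and $(\emptyset,\gamma)$ is 1-safe. For this we use an inner induction on the size of $F=V_{m-1}\setminus(L\cup\operatorname{dom}\gamma)$.

Suppose that no variable of $F$ is 1-relevant at any extension of $\gamma$. Changing these variables one at a time preserves $s_m$, so $\langle B_m,F\mid\gamma,z_{m-1}\rangle$ is local. Since $F\supseteq W\cup\operatorname{dom}\beta$, rule (R3) gives (4).

Otherwise choose $u\in F$ that is 1-relevant at some extension of $\gamma$, with $c(u)$ minimal. Variables of $F$ in earlier columns are 1-relevant at no extension of $\gamma$, so changing them preserves the relevance of $u$. Hence $(\{u\},\gamma)$ is 1-safe. The outer hypothesis gives $\langle\{u\},W\mid\gamma,\beta,z_{m-1}\rangle$. The inner hypothesis gives (4) with $(\gamma,x_u)$ in place of $\gamma$, for every value $x_u$. By (R3) we obtain $\langle\{u\}\cup B_m,W\mid\gamma,\beta,z_{m-1}\rangle$, and hence (4).

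Finally, the outer hypothesis gives $\langle U',W\mid\alpha',\beta,z_{m-1}\rangle$. Combining it with (4) for all $\gamma=(\alpha',w)$, $w\in\mathbf X_{U'}$, yields
$$\langle U'\cup B_m,W\mid\alpha',\beta,z_{m-1}\rangle.$$
Using (R3), move $B_m\cap(L\cup\operatorname{dom}\alpha)$ into the context, with the values given by $z$ and $\alpha$, and drop the remaining variables of $B_m\setminus U$. This proves the claim.

**Step B.** Assume (d), and suppose that (a) fails. Lemma 1 gives a chain $t_0,\dots,t_k$, and Lemma 5 gives stages
$$q_j\in D(t_{j-1})\cap D(t_j),\qquad j=1,\dots,k.$$
Write $a=t_0$ and $a'=t_k$.

Draw the entries $\omega_s$ independently from the distributions $\theta_s$, and let $p_H(\theta)$ be the probability of a set $H$ of scenarios. Let $E$ be the set of scenarios for which all entries used by the run $\xi$ already agree with $z$. For $x\in\mathbf Z$, the event $E\cap\{\xi=x\}$ says that $\omega_{s_i(x)}=x^{\downarrow B_i}$ for all $i$. By (1), its probability is $\kappa_\theta(x)$.

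Call a scenario *clean* if all its entries agree with $z$. Clean scenarios lie in $E$. Overwriting the $L$-coordinates of all entries by $z$ makes a scenario clean without changing its run.

There are two clean scenarios that differ only at $q_1$ and give different values of $\xi_a$. Indeed, if $q_1=G_a(\omega)$ for some $\omega$, change the $a$-coordinate of $\omega_{q_1}$. Otherwise there are $\omega,\omega'$ differing only at $q_1$ with $G_a(\omega)\ne G_a(\omega')$. Reset the entries of these two stages, in both scenarios alike, so that their $a$-coordinates differ. In either case, make both scenarios clean.

Let $x_a$ be one of the two values so obtained. Choose $x_{a'}$ in the same way, using $q_k$, and put
$$H=E\cap\{\xi_a=x_a\},\qquad H'=E\cap\{\xi_{a'}=x_{a'}\}.$$
By (d), the equality
$$p_{H\cap H'}\,p_E=p_H\,p_{H'}\tag{5}$$
holds on a set of positive measure.

**Step C.** This step follows the factorization argument used to characterize independence under all product measures in [13, 5, 6].

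Take all but one of the coordinates of each $\theta_s$ as indeterminates. The four functions in (5) are polynomials of degree at most one in the indeterminates of each stage. They are nonzero, being positive for strictly positive $\theta$. A nonzero polynomial vanishes only on a null set, so (5) is a polynomial identity.

Let $e_2$ be a greatest common divisor of $p_E$ and $p_H$. Write $p_E=e_1e_2$ and $p_H=h_1e_2$, with $e_1,h_1$ coprime. By (5), $e_1$ divides $p_{H'}$. So for some polynomial $h_2$,
$$p_E=e_1e_2,\qquad p_H=h_1e_2,\qquad p_{H'}=e_1h_2,\qquad p_{H\cap H'}=h_1h_2.$$
Degrees in the indeterminates of a stage add under multiplication. Hence no stage occurs both in one of $e_1,h_1$ and in one of $e_2,h_2$. Partition the stages into $S_1,S_2$ so that $e_j,h_j$ involve only $S_j$.

Evaluate these identities at the point masses corresponding to a scenario. The indicator of $E$ is then a function of the entries in $S_1$ times a function of the entries in $S_2$. On $E$, the indicator of $H$ equals $h_1/e_1$ and that of $H'$ equals $h_2/e_2$. The pairs of scenarios from Step B therefore show that
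$$q_1\in S_1,\qquad q_k\in S_2.\tag{6}$$

**Step D.** We show that for each $\ell\in L$ the set $D(\ell)$ lies within $S_1$ or within $S_2$.

Let $\omega,\omega'$ differ only at a stage $q$, and suppose that $r=G_\ell(\omega)$ and $r'=G_\ell(\omega')$ are distinct. Then $q$ belongs to a column before $c(\ell)$. We may assume that both scenarios are clean. In both, change the $\ell$-coordinate of the entry at $r$ to one and the same value other than $z_\ell$. The runs stay the same. The modified $\omega$ leaves $E$, because its run uses $r$, while the modified $\omega'$ stays in $E$.

Thus the indicator of $E$ equals 1 at exactly three points of a $2\times2$ grid in the entries at $q$ and $r$. By the product form from Step C, this is impossible if $q$ and $r$ lie in different parts. By symmetry, $q$, $r$ and $r'$ all lie in the same part.

Any two scenarios are joined by a sequence of changes of single entries. Hence all values of $G_\ell$ lie in one part, and so does every stage on whose entry $G_\ell$ depends. This proves the assertion about $D(\ell)$.

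For $0<j<k$ we have $t_j\in L$ and $q_j,q_{j+1}\in D(t_j)$. Consequently $q_1,\dots,q_k$ all lie in the same part, contradicting (6). □
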